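# Hidden Markov Random Fields from Independent Tiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hidden Markov random field is obtained by applying a fixed function, site by site, to a nearest-neighbor Markov random field. Künsch, Geman and Kehagias proved that every finite-state stationary field on $\mathbb Z^d$ is a weak limit of such fields, with hidden fields that are finite-state, stationary and Gibbs. We give a short, elementary proof. Our hidden field is an iid family of finite tiles with its coordinates relabeled, and the hiding function reads the top tile. No thermodynamic formalism or compactness argument is needed. The construction also shows that the hidden field can be taken finitely dependent, and to be the only Gibbs measure for its potential.

## 1 Introduction

Let $X=\{X_t\}_{t\in\mathbb Z^d}$ be a finite-state nearest-neighbor Markov random field, and let $Y_t=f(X_t)$. The field $Y$ is a *hidden Markov random field*. How much of the variety of stationary fields can be produced in this way? Künsch, Geman and Kehagias [8, Theorem 2.2.1] showed that, up to weak approximation, all finite-state stationary fields can. This holds even if $X$ is required to be stationary and Gibbs, so that all of its conditional probabilities are positive.

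Positivity is the source of the difficulty. A site can learn about distant sites if neighbors are forced to copy information from one another. In a Gibbs field, however, copying errors must be allowed, and their effect must be controlled on an infinite lattice. The proof in [8] does this in three stages:

1. It invokes the density of measures that are the only stationary Gibbs measure for some summable potential [4, 16.40].
2. It truncates the potential and passes to a weak limit.
3. It recodes the finite-range model by blocks and penalizes copying errors. As the penalty tends to infinity, it uses an energy comparison to show that the errors disappear, and then identifies the conditional probabilities of a limiting measure.

We avoid all three stages by building a hidden field that splits into independent finite pieces. The following picture explains what these pieces are for.

**Example: Dead Leaves.** Let $Z$ be the stationary field to be approximated. Drop large cubical tiles at random positions, each painted with an independent sample of $Z$, and look at the pile from above. Suppose that the tiles are frequent enough to cover most sites, but rare enough that a given small window is unlikely to meet the edge of any tile. Then the window usually shows part of a single tile, and what it shows is distributed like $Z$.

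Take the hidden state at a site to be the whole stack of tiles above that site. Different tiles do not interact. Each tile only has to agree with itself from one site to the next, which is a nearest-neighbor condition on a *finite* cube. Allowing errors is then a small perturbation of a probability distribution on a finite set.

This argument is carried out in §2, for every dimension and every finite-state stationary field, ergodic or not. It quotes no result on Gibbs measures. We do not treat the estimation theorems of [8, §3].

**Related Work.** The only earlier proof of the theorem that we know is the original one, and we borrow its pair interaction, which penalizes disagreements between overlapping blocks. In [8] the one-site potential involves all coordinates of the hidden state, while the hiding function reads one. We exchange these roles, and this is what makes the field split into independent pieces.

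The picture above is a lattice version of Matheron's dead leaves model ([10]; see also [9]). That nearly equal sets tend to have the same top element is also the principle of min-wise hashing (Broder [1]). Filling large tiles with independent samples is a standard device in ergodic theory; see Downarowicz, Thouvenot and Weiss [3, §3] for a recent use. Holroyd and Liggett [6] build fields on $\mathbb Z^d$ by storing independent processes in separate coordinates of the state. The Gibbs property in Proposition 2.3.1 is an elementary case of the principle that invertible local recodings preserve Gibbs measures (see Kari and Taati [7]).

There are related density theorems. Gurevich and Tempelman [5] approximate stationary fields by fully supported Markov fields whose range is not restricted to nearest neighbors. Chandgotia and Thorat [2, Theorem 1.6] approximate them by fully supported finitely dependent fields, on a class of subshifts that includes the full shift. Neither statement provides a hidden nearest-neighbor Gibbs field, and neither is used here.

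## 2 Approximation

### 2.1 Notation and Preliminaries

Let $S=\mathbb Z^d$, with unit vectors $e_1,\dots,e_d$. Let $E$ and $E'$ be finite nonempty sets, and give $E^S$ and $E'^S$ the product topology. We write $x_V$ for the restriction of a configuration $x$ to $V\subset S$, and $\mu_V$ for the corresponding marginal of a measure $\mu$. The total variation distance is $\|\lambda-\lambda'\|=\max_F|\lambda(F)-\lambda'(F)|$.

A shift-invariant *nearest-neighbor potential* consists of real-valued functions $\Psi_0$ on $E'$ and $\Psi_1,\dots,\Psi_d$ on $E'\times E'$. For finite $V\subset S$, put

$$
H_V(x)=\sum_{t\in V}\Psi_0(x_t)+\sum_{i=1}^d\ \sum_{t:\,\{t,t+e_i\}\cap V\ne\emptyset}\Psi_i(x_t,x_{t+e_i}).
$$

The law of a field $X$ is a *first-order Gibbs measure* with this potential if, for every finite $V$, the conditional distribution of $X_V$ given $X_{V^c}=x_{V^c}$ is almost surely proportional to $\exp\{-H_V(x)\}$, as a function of $x_V$.

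A field is *finitely dependent* if, for some $r$, its restrictions to any two sets at distance at least $r$ are independent.

### 2.2 Statement of Result

Fix $d\ge1$ and $E$. As in [8], let $\mathcal M_s$ be the set of stationary probability measures on $E^S$. Let $\mathcal M_h\subset\mathcal M_s$ be the set of laws of fields $\{f(X_t)\}_{t\in S}$, where $E'$ is finite, $f:E'\to E$, and the law of $X$ is a stationary first-order Gibbs measure on $E'^S$.

**Theorem 2.2.1** *$\mathcal M_h$ is weakly dense in $\mathcal M_s$. This remains true if the law of the hidden field $X$ is required to be finitely dependent and to be the only Gibbs measure, stationary or not, for its potential.*

The first sentence is the theorem of [8]. The second is a by-product of the proof.

### 2.3 Proof

Fix $\mu\in\mathcal M_s$ and a window $W=\{0,\dots,m-1\}^d$. Every finite set has a translate inside such a window. It therefore suffices to find hidden fields $X$ of the required kind, and functions $f$, for which the law of $\{f(X_t)\}_{t\in W}$ is arbitrarily close to $\mu_W$.

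The construction has three parameters: an integer $n>m$, a probability $p\in(0,1)$, and an error weight $\epsilon\ge0$.

*The tiles.* Let $B=\{0,\dots,n-1\}^d$ and $A=E^B\cup\{*\}$. An element of $A$ is either a *pattern* $z\in E^B$ or the *blank* $*$. Define a probability distribution on $A$ by

$$
\pi(*)=1-p,\qquad \pi(z)=p\,\mu_B(z).
$$

A *tile* is an element $u\in A^B$. Give it the weight

$$
w(u)=\big(\pi(u(0))+\epsilon\big)\prod_{i=1}^d\ \prod_{b:\ b,\,b+e_i\in B}\big(1[u(b)=u(b+e_i)]+\epsilon\big),
\tag{1}
$$

and let $\rho_\epsilon$ be the probability distribution proportional to $w$. The total weight is at least $1$, so $\rho_\epsilon$ is continuous in $\epsilon\ge0$. Since $B$ is connected, a tile with law $\rho_0$ is constant, and its value has law $\pi$. Thus, when $\epsilon=0$, a tile is either entirely blank or carries a complete copy of one pattern at each of its points.

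*The hidden field.* Let $\{\xi^s\}_{s\in S}$ be independent tiles with law $\rho_\epsilon$. Lay $\xi^s$ on $s+B$, so that its entry $\xi^s(b)$ lies over the site $s+b$. The state $X_t\in E':=A^B$ lists the entries lying over $t$:

$$
X_t(b)=\xi^{t-b}(b),\qquad b\in B.
\tag{2}
$$

Each entry of each tile appears exactly once in $X$.

*The hiding function.* Order $S$ lexicographically. Given $v\in E'$, find the least $b\in B$ with $v(b)\ne*$, and let $f(v)$ be the letter at position $b$ of the pattern $v(b)$. If $v$ is entirely blank, let $f(v)$ be some fixed letter of $E$. Put $Y_t=f(X_t)$.

**Proposition 2.3.1** *If $\epsilon>0$, the law of $X$ is a stationary first-order Gibbs measure. It is finitely dependent, and it is the only Gibbs measure for its potential.*

**Proposition 2.3.2** *If $\epsilon=0$, the law $\mathcal L(Y_W)$ of $Y_W$ satisfies*

$$
\|\mathcal L(Y_W)-\mu_W\|\le(1-p)^{(n-m+1)^d}+p\,\big[(n+m-1)^d-(n-m+1)^d\big].
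\tag{3}
$$

The theorem follows at once. Take $p=n^{1/2-d}$. As $n\to\infty$, the first term on the right of (3) is at most $\exp\{-(1+o(1))\sqrt n\}$ and the second is $O(n^{-1/2})$. Given $\delta>0$, fix $n$ so that their sum is less than $\delta$. Now $Y_W$ is a fixed function of finitely many independent tiles, so its law is continuous in $\epsilon$. Hence $\|\mathcal L(Y_W)-\mu_W\|<\delta$ for some $\epsilon>0$, and Proposition 2.3.1 applies to this $\epsilon$.

It remains to prove the two propositions.

**Proof of Proposition 2.3.1.** Stationarity is immediate from (2). Define a nearest-neighbor potential by

$$
\Psi_0(v)=-\log\big(\pi(v(0))+\epsilon\big),\qquad
\Psi_i(v,v')=-\sum_{b:\ b,\,b+e_i\in B}\log\big(1[v(b)=v'(b+e_i)]+\epsilon\big).
$$

It is real-valued because $\epsilon>0$. For $x\in E'^S$, define tiles $x^s$ by $x^s(b)=x_{s+b}(b)$. This inverts (2), so that $X^s=\xi^s$.

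Fix a finite $V$. Then $X_V$ consists of some of the entries of the finitely many tiles $\xi^s$, $s\in V-B$. The complement $X_{V^c}$ consists of their remaining entries, together with all the other tiles, which are independent of these. So the conditional distribution of $X_V$ given $X_{V^c}=x_{V^c}$ is proportional to

$$
\prod_{s\in V-B}w(x^s).
\tag{4}
$$

By (1), the factors of $w(x^s)$ are

$$
\pi(x_s(0))+\epsilon
\qquad\text{and}\qquad
1[x_t(b)=x_{t+e_i}(b+e_i)]+\epsilon,\quad t=s+b.
$$

A factor that involves a site of $V$ can only come from a tile with $s\in V-B$. Hence (4) contains each of the following exactly once:

- the factor of the first kind for every $s\in V$;
- the factor of the second kind for every $(t,i,b)$ such that $\{t,t+e_i\}$ meets $V$ and $b,\,b+e_i\in B$.

The product of these is $\exp\{-H_V(x)\}$. All other factors in (4) are positive and do not depend on $x_V$. This proves the Gibbs property, which is all that the theorem of [8] requires.

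For finite dependence, note that sites at sup-norm distance at least $n$ lie under no common tile. For uniqueness, take any Gibbs measure with this potential. Its conditional distributions are proportional to (4). So, whatever the boundary condition outside $V$, the tiles $x^s$ with $s+B\subset V$ are independent with law $\rho_\epsilon$. Since $V$ is arbitrary, all the tiles are iid with law $\rho_\epsilon$, and the measure is the law of $X$. q.e.d.

**Proof of Proposition 2.3.2.** When $\epsilon=0$, each tile $\xi^s$ has a constant value $\zeta^s$, and the $\zeta^s$ are iid with law $\pi$. Call $s$ *marked* if $\zeta^s\ne*$. Sites are marked independently with probability $p$. Given the set of marked sites, the pattern at each marked site has law $\mu_B$.

We have $X_t(b)=\zeta^{t-b}$, and the map $b\mapsto t-b$ reverses the lexicographic order. So, whenever $t-B$ contains a marked site,

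$$
Y_t=(\zeta^s)_{t-s},\qquad\text{where $s$ is the greatest marked site in } t-B.
\tag{5}
$$

Put

$$
I=\bigcap_{t\in W}(t-B),\qquad U=\bigcup_{t\in W}(t-B).
$$

These are cubes with $(n-m+1)^d$ and $(n+m-1)^d$ sites, respectively. Let $G$ be the event that $I$ contains a marked site and $U\setminus I$ contains none. Then

$$
P(G^c)\le(1-p)^{|I|}+p\,|U\setminus I|,
$$

which is the right side of (3).

Condition on a set of marked sites for which $G$ holds. The sets $t-B$, $t\in W$, all contain the same marked sites, namely those in $I$. So (5) selects the same $s$ for every $t\in W$, and $Y_W$ is the restriction of $\zeta^s$ to $W-s\subset B$, translated by $s$. Since $\zeta^s$ has conditional law $\mu_B$ and $\mu$ is stationary, $Y_W$ has conditional law $\mu_W$. Thus $\mathcal L(Y_W\mid G)=\mu_W$, and $\|\mathcal L(Y_W)-\mu_W\|\le P(G^c)$. q.e.d.

**Remarks.**

1. As in [8], when $E=\{0,\dots,M-1\}$ the hiding function can be fixed in advance as $x\mapsto x\bmod M$. To see this, let $f$ send the entirely blank state to $0$. Adding $1$ modulo $M$ to every letter of every pattern permutes the other states and raises $f$ by $1$ modulo $M$. So each letter has the same number $K$ of preimages among those states. We can therefore number $E'$ as $\{0,\dots,KM\}$ in such a way that $f(x)=x\bmod M$.

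2. The hidden state space has $(|E|^{n^d}+1)^{n^d}$ elements. The construction makes no attempt to keep it small.
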